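# The Critical Dimension of Cross-Validation in Direct Estimation of Density-Derivative-Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratios of density derivatives to the density can be estimated directly by kernel least squares. The kernel width and the regularization parameter are then chosen by cross-validating a criterion obtained from integration by parts. This rule is modeled on least-squares cross-validation for density estimation, which is asymptotically optimal in every dimension. We ask whether the same is true for the direct estimator, and find a critical dimension. For a derivative of order $m$ of a density on $\mathbb R^D$, the Gaussian kernel, and a sufficiently wide geometric grid of candidates, cross-validation is consistent if and only if $D>4m$. Above this threshold, its out-of-fold error matches that of the best candidate, up to a factor $1+o(1)$ and a term of nearly parametric order. Below it, the selected width collapses to the distance between the two closest samples, and the error diverges like $n^{4m/D-1}$, both up to logarithmic factors. As a consequence, mode-seeking clustering in at most three dimensions can separate almost every pair of samples. We also determine the sharp exponent of the lower limit on the width that restores optimality in every dimension.

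## 1 Introduction

The modes and ridges of a density $p$ on $\mathbb R^D$ are determined by the ratios of its first and second derivatives to $p$. Sasaki et al. (2018) proposed to estimate such a ratio, of any order, without estimating $p$. Their estimator, *least-squares density-derivative-ratios* (LSDDR), minimizes a squared loss that integration by parts makes computable. It extends the first-order methods of Cox (1985) and Hyvärinen (2005).

LSDDR has two tuning parameters, a kernel width $\sigma$ and a regularization parameter $\lambda$. Its convergence theory fixes the kernel and sets $\lambda$ from the unknown smoothness of the target. In practice, both parameters are cross-validated (Sasaki et al., 2014, 2018), by analogy with kernel density estimation. In that older problem, Stone (1984) proved that least-squares cross-validation is asymptotically optimal in any dimension, even when all bandwidths compete. It is natural to ask whether this property carries over to LSDDR.

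Earlier results do not answer the question. Cross-validation for density derivatives has been studied for linear kernel estimators (Härdle et al., 1990; Chacón and Duong, 2013), which have no separate parameter controlling their amplitude. General oracle inequalities (van der Vaart et al., 2006) need moment bounds on the loss that are uniform over the candidates, whereas here those bounds grow polynomially in $n$. The closest work we know is Imai et al. (2022), who tune the bandwidth and the exponent of an exponentiated kernel density estimator by the Hyvärinen score. They prove consistency of the selected parameters for $D=1$, with the bandwidth confined to $[Cn^{-1/3+\epsilon},Cn^{-\epsilon}]$ and the exponent confined to a shrinking neighborhood of one.

We show that, for a derivative of order $m$, the answer is positive exactly when $D>4m$. Thus a wide search works for the log-density gradient from dimension five, and for the second-order ratios used in ridge estimation from dimension nine. In lower dimensions it fails for every density satisfying our assumptions, including the standard Gaussian.

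The threshold has a simple informal explanation. A fitted function of size $u$ and width $\sigma$ adds $u^2$ to the criterion, while its $m$-th derivative adds noise of order $u\sigma^{-m}/\sqrt n$. Since $\lambda$ is free to adjust $u$, a fit to pure noise can reach a value of order $-\sigma^{-2m}/n$. This beats the true ratio when $\sigma\ll n^{-1/(2m)}$. However, at widths far below the closest-pair distance $n^{-2/D}$ (Silverman and Brown, 1978), the fit essentially vanishes at all held-out samples. A range of harmful widths therefore opens when $D<4m$.

The main difficulty is to exclude every other way of deceiving the criterion. Nearly unregularized fits can be very large and irregular, and can be dominated by a few samples in the tails. We handle them with a self-normalized inequality for the empirical integration-by-parts identity.

Section 2 describes the estimator and the selection rule. Section 3 states and proves the main theorem. Section 4 applies it to clustering, and Section 5 discusses variants used in practice. The appendices contain the remaining proofs.

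## 2 Cross-Validation for Direct Estimation

### 2.1 Problem Formulation

Let $x_1,\dots,x_n$ be i.i.d. with density $p$ on $\mathbb R^D$. Fix a multi-index $\mathbf j$ of order $m=|\mathbf j|\ge1$, and write $\partial=\partial_{\mathbf j}$. The target is $r^*=\partial p/p$. We assume that, for some positive constants $c_0$ and $C_0$:

- **(A)** $p$ is positive and $m$ times continuously differentiable, and $|\partial_\alpha p(x)|\le C_0(1+\|x\|)^{C_0}p(x)$ for $|\alpha|\le m$.
- **(B)** $p(x)\le C_0\exp(-\|x\|^{c_0})$.

These assumptions cover finite Gaussian mixtures, and any compactly supported distribution observed with nondegenerate Gaussian noise. We do not require $r^*$ to belong to a reproducing kernel Hilbert space (RKHS).

The derivatives of $p$ up to order $m$ are bounded and integrable, and
$$I:=\int (r^*)^2p$$
is finite. It is also positive, since $\partial p\equiv0$ would force the Fourier transform of $p$ to vanish almost everywhere. For smooth $f$ with bounded derivatives of orders $0,\dots,m$, integration by parts shows that
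$$\mathcal Sf:=(-1)^m\partial f-r^*f$$
has mean zero under $p$.

### 2.2 Brief Review of LSDDR

Let $\phi(v)=e^{-\|v\|^2/2}$ and $\phi_\sigma(v)=\phi(v/\sigma)$. Let $\mathcal H$ be the RKHS of the kernel $\phi_\sigma(x-y)$. Given training samples $X_1,\dots,X_N$ and $\theta=(\sigma,\lambda)$, LSDDR is
$$\hat r_\theta=\operatorname*{argmin}_{r\in\mathcal H}\ \frac1N\sum_{i=1}^N\left\{r(X_i)^2-2(-1)^m\partial r(X_i)\right\}+\lambda\|r\|_{\mathcal H}^2 .$$
The solution is $\hat r=(\widehat C+\lambda)^{-1}\hat\xi$, where
$$\widehat Cf=\frac1N\sum_i f(X_i)\phi_\sigma(\cdot-X_i),\qquad \hat\xi=\frac1N\sum_i(\partial\phi_\sigma)(\cdot-X_i).$$
Equivalently,
$$N\lambda\,\hat r(x)=\sum_{i=1}^N\left\{\partial\phi_\sigma(x-X_i)-\hat r(X_i)\phi_\sigma(x-X_i)\right\}.\tag{1}$$

### 2.3 Model Selection

Fix $T\ge2$, and split the sample by index into folds $\mathcal D_1,\dots,\mathcal D_T$ of equal size $\nu=n/T$. Let $\hat r^{(t)}_\theta$ be trained on the $N=n-\nu$ samples outside $\mathcal D_t$. Write $P_t$ for the average over $\mathcal D_t$, and $\|f\|_t^2=P_tf^2$. The criterion of Sasaki et al. (2018) is
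$$\mathrm{CV}(\theta)=\frac1T\sum_t\mathrm{CV}_t(\theta),\qquad \mathrm{CV}_t(\theta)=P_t\left\{(\hat r_\theta^{(t)})^2-2(-1)^m\partial\hat r_\theta^{(t)}\right\}.$$
For fixed $a>0$ and $A\ge1$, let $\hat\theta=(\hat\sigma,\hat\lambda)$ minimize it over
$$\Theta=\left\{(\sigma,\lambda)\in2^{\mathbb Z}\times2^{\mathbb Z}:\ n^{-a}\le\sigma\le n^A,\ \ n^{-A}\le\lambda\le n^A\right\}.$$
We measure accuracy by the out-of-fold average squared error and its population version:
$$\mathrm{ASE}(\theta)=\frac1T\sum_t\|\hat r_\theta^{(t)}-r^*\|_t^2,\qquad J(\theta)=\frac1T\sum_t\int(\hat r_\theta^{(t)}-r^*)^2p .$$

## 3 Theoretical Analysis of Cross-Validation

### 3.1 Preliminaries and Notations

Put $L=\log n$, so that $|\Theta|=O(L^2)$. The constants $C$ and $c$ may change from line to line, and do not depend on $n$ or $\theta$. Inequalities are asserted for sufficiently large $n$. "With high probability" means with probability tending to one. A quantity is *negligible* if it is uniformly $O(n^{-q})$ for every $q$.

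The derivative reproducing property gives
$$\sup_x|\partial_\alpha f(x)|\le\|f\|_{\mathcal H}\,(2/\sigma)^{|\alpha|}\sqrt{\alpha!},\qquad \|\hat r_\theta\|_{\mathcal H}\le C\sigma^{-m}/\lambda .$$
For $\sigma\le1$, let $\mathcal F_\sigma$ be the class of smooth functions satisfying
$$\sup_x|\partial_\alpha f(x)|\le n^B(2/\sigma)^{|\alpha|}\sqrt{\alpha!}\quad\text{for all }\alpha .$$
These classes grow as $\sigma$ decreases. We fix $B$ so large that $2\hat r_\theta\in\mathcal F_{\min(\sigma,1)}$ for all $\theta\in\Theta$.

The coefficients in (1) are bounded by a power of $n$. Hence training samples at distance at least $\sigma L$ from $x$ make a negligible contribution to $\hat r(x)$ and to $\partial\hat r(x)$.

### 3.2 The Critical Dimension

Define
$$b=\min\{a,2/D\},\qquad\kappa=2mb-1 .$$

**Theorem 1.** *Under (A) and (B), $\min_\Theta\mathrm{ASE}\to0$ in probability. Moreover, there is a constant $c$ for which the following statements hold.*

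*(i) If $D>4m$ or $a<1/(2m)$, that is, if $\kappa<0$, then with high probability*
$$\mathrm{ASE}(\hat\theta)\le\left(1+\frac1L\right)\min_{\theta\in\Theta}\mathrm{ASE}(\theta)+\frac{L^c}{n}.$$

*(ii) If $D<4m$ and $a>1/(2m)$, that is, if $\kappa>0$, then with high probability*
$$L^{-c}\le n^b\hat\sigma\le L^c,\qquad L^{-c}\le n^{-\kappa}\mathrm{ASE}(\hat\theta)\le L^c,\qquad J(\hat\theta)\ge L^{-c}n^\kappa .$$

*(iii) If $D=4m$ and $a>1/(2m)$, then*
$$\liminf_{n\to\infty}\ \mathbb P\left\{\mathrm{ASE}(\hat\theta)\ge I/2\ \text{ and }\ J(\hat\theta)\ge I/2\right\}>0 .$$

*In particular, for $a>1/(2m)$, $\mathrm{ASE}(\hat\theta)\to0$ in probability if and only if $D>4m$.*

**Remark 2.** Part (i) also controls the error at a new sample. For fixed $M>0$, let $J_M$ be $J$ with the squared error truncated at $M$. The multiplicative Chernoff bound, applied conditionally on each training set, gives $J_M\le2\,\mathrm{ASE}+ML/\nu$ on all of $\Theta$ with high probability. Since $\mathbb E\,\mathrm{ASE}(\theta)=\mathbb EJ(\theta)$, part (i) yields
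$$J_M(\hat\theta)=O_{\mathrm P}\Big(\min_{\theta\in\Theta}\mathbb EJ(\theta)+L^c/n\Big).$$

**Remark 3.** Bonis et al. (2026) and Yakovlev et al. (2026) control the derivative term in score matching by Gagliardo–Nirenberg inequalities, over classes with prescribed Sobolev bounds. Lemma 4 below has the same purpose. It allows the RKHS norm to be any fixed power of $n$, and it is normalized by the *empirical* norm on the validation fold. Both features are needed to treat the whole grid.

### 3.3 Proof of the Main Theorem

We use three lemmas. The first bounds the noise in the criterion.

**Lemma 4.** *There is a constant $c$ such that, for every $\sigma\le1$ and every nonrandom $f\in\mathcal F_\sigma$, with probability at least $1-L^{-5}$,*
$$|P_t\mathcal Sf|\le L^c\,\frac{\sigma^{-m}}{\sqrt n}\left(\|f\|_t+\frac1n\right).$$

The second shows that no choice of $\lambda$ compensates for a small width.

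**Lemma 5.** *Let $c_1=12D+7$. With high probability, every $\theta\in\Theta$ with $\sigma\le L^{-c_1}$ satisfies*
$$\mathrm{ASE}(\theta)^{1/2}\ge L^{-c_1}\min\{1,(n\sigma^{D+2m})^{-1/2}\},$$
*and every $\theta\in\Theta$ with $n\sigma^D\le L^{-D-1}$ satisfies $\min\{\mathrm{ASE}(\theta),J(\theta)\}\ge I/2$.*

The third produces spurious minima of the criterion.

**Lemma 6.** *(i) If $\kappa>0$, then with high probability some $\theta\in\Theta$ satisfies $\max_t\mathrm{CV}_t(\theta)\le-L^{-2m-2}n^\kappa$.*

*(ii) If $D=4m$ and $a>1/(2m)$, then $\liminf_n\mathbb P\{\min_\Theta\mathrm{CV}\le-3I\}>0$.*

Appendices A, B and C prove these lemmas.

**Proof of Theorem 1.**

*Consistency of the best candidate.* Take $\sigma=1$ and a fixed dyadic $\lambda$. The estimator is uniformly bounded. By the law of large numbers for $\widehat C$ and $\hat\xi$, it converges in probability in $\mathcal H$ to the minimizer $r_\lambda$ of $\int(r-r^*)^2p+\lambda\|r\|_{\mathcal H}^2$. The Gaussian RKHS is dense in $L^2(p)$ (Steinwart and Christmann, 2008, Theorem 4.63), so $\int(r_\lambda-r^*)^2p\to0$ as $\lambda\to0$. Hence $\min_\Theta\mathbb E\,\mathrm{ASE}\to0$.

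*Bounds over the grid.* Expanding the square gives
$$\mathrm{CV}_t(\theta)=\|\hat r^{(t)}_\theta-r^*\|_t^2-\|r^*\|_t^2-2P_t\mathcal S\hat r^{(t)}_\theta .\tag{2}$$
With high probability, $\|r^*\|_t^2\le2I$ for every $t$.

Let $\sigma_0=n^{-2/D}L^{-2}$. The expected number of pairs of samples within distance $\sigma_0L$ is $O(L^{-D})$. Thus, with high probability, $\hat r_\theta^{(t)}$ and $\partial\hat r_\theta^{(t)}$ are negligible on $\mathcal D_t$ whenever $\sigma<\sigma_0$. Define
$$\rho(\theta)=\begin{cases}\min(\sigma,1)^{-m}n^{-1/2},&\sigma\ge\sigma_0,\\ n^{-1/2},&\sigma<\sigma_0.\end{cases}$$
Then $\rho(\theta)\le L^{2m}n^{\kappa/2}$ on $\Theta$.

For each $t$, condition on the training samples and replace the estimators with $\sigma<\sigma_0$ by zero. Apply Lemma 4 to the resulting functions and to their $O(L^4)$ differences. The replacement causes only a negligible error. Hence, for some $c_2>0$, with high probability and for all $t,\theta,\theta'$,
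$$|P_t\mathcal S(\hat r^{(t)}_\theta-\hat r^{(t)}_{\theta'})|\le L^{c_2}\{\rho(\theta)+\rho(\theta')\}\left(\|\hat r^{(t)}_\theta-\hat r^{(t)}_{\theta'}\|_t+1/n\right),\tag{3}$$
and also $|P_t\mathcal S\hat r^{(t)}_\theta|\le L^{c_2}\rho(\theta)(\|\hat r^{(t)}_\theta\|_t+1/n)$. With $u_t=\|\hat r^{(t)}_\theta\|_t$ and $\omega=\sqrt{2I}+L^{c_2}\rho(\theta)$, the latter bound and (2) give
$$\mathrm{CV}_t(\theta)\ \ge\ u_t^2-2\omega(u_t+1/n)\ \ge\ -\omega^2-2\omega/n .\tag{4}$$

*Part (i).* Write $e(\theta)=\mathrm{ASE}(\theta)^{1/2}$. We claim that, with high probability,
$$L^{c_2}\rho(\theta)\le L^{-2}e(\theta)+L^cn^{-1/2}\quad\text{for all }\theta\in\Theta.\tag{5}$$
The last term alone suffices if $\sigma<\sigma_0$ or $\sigma>L^{-2(c_1+c_2+2)}$. For the other widths, Lemma 5 gives $e\ge L^{-c_1}\min\{1,\rho\sigma^{-D/2}\}$, and so
$$\rho\le L^{c_1}\max\{\rho,\sigma^{D/2}\}\,e .$$
Since $\kappa<0$, the maximum is at most $L^{-c_1-c_2-2}$. This proves (5).

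Let $\theta_*$ minimize ASE, and put $e_*=e(\theta_*)$ and $\hat e=e(\hat\theta)$. From $\mathrm{CV}(\hat\theta)\le\mathrm{CV}(\theta_*)$, (2) and (3),
$$\hat e^2-e_*^2\le2L^{c_2}\{\rho(\hat\theta)+\rho(\theta_*)\}(\hat e+e_*+1/n).\tag{6}$$
By (5) and $e_*\le\hat e$, the right-hand side is at most
$$4(L^{-2}\hat e+L^cn^{-1/2})(2\hat e+1/n)\le CL^{-2}\hat e^2+CL^{2c+2}/n .$$
Rearranging proves (i).

*Part (ii).* Here $\omega\le L^cn^{\kappa/2}$. By Lemma 6(i), $\mathrm{CV}(\hat\theta)<0$. Averaging the first inequality in (4) then shows that $T^{-1}\sum_tu_t^2\le9\omega^2$ at $\hat\theta$. This gives the upper bound on ASE.

By the same lemma, some fold has $\mathrm{CV}_t(\hat\theta)\le-L^{-2m-2}n^\kappa$. For this fold, the first inequality in (4) forces $u_t\ge L^{-c}n^{\kappa/2}$, which gives the lower bound on ASE. The second forces $\rho(\hat\theta)\ge L^{-c}n^{\kappa/2}$, and therefore
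$$\max\{\sigma_0,n^{-a}\}\le\hat\sigma\le L^cn^{-b}.$$
Finally, Markov's inequality conditional on each training set, with a union bound, shows that $\mathrm{ASE}\le L^3J$ on $\Theta$ with high probability. This gives the bound on $J$.

*Part (iii).* If $n\sigma^D>L^{-D-1}$, then $\rho(\theta)\le L^cn^{-1/4}$, and (4) gives $\mathrm{CV}(\theta)\ge-2I-o(1)$. By Lemma 6(ii), with probability bounded away from zero no such candidate is selected. The second assertion of Lemma 5 then applies to $\hat\theta$. ∎

## 4 Application to Mode-Seeking Clustering

Mode-seeking clustering moves each sample along an estimate $\hat g$ of $\nabla\log p$, and groups the samples that reach the same point. For each coordinate $j$, let $(\hat\sigma_j,\hat\lambda_j)$ be selected as in Section 2.3 with $\partial=\partial_j$. Let $\hat g_j$ be LSDDR refitted on all $n$ samples with these parameters.

For this estimator, the fixed-point update of Sasaki et al. (2018) is
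$$z^{(j)}\leftarrow z^{(j)}+\frac{n\hat\lambda_j\hat\sigma_j^2\,\hat g_j(z)}{\sum_i\phi_{\hat\sigma_j}(z-x_i)} .\tag{7}$$
It can be applied to all coordinates at once or to one at a time.

**Theorem 7.** *Suppose that (A) and (B) hold with $m=1$, that $D\le3$, and that $a\ge2/D$. With high probability, at least $n-L^c$ samples lie in their own closed cubes, which are pairwise disjoint and forward invariant under both (7) and the flow $\dot z=\hat g(z)$. No two of these samples are assigned to the same mode.*

The proof is in Appendix D. The conclusion holds even when $p$ has a single mode.

## 5 Consequences for Practical Implementation

- *A lower limit on the width.* By Theorem 1, the exponent $1/(2m)$ separates safe grids from unsafe ones when $D\le4m$. The choice $a=1/(D+2m)$ is safe in every dimension. By Lemma 5, it discards only candidates whose error is at least $L^{-2c_1}$. Nothing is therefore lost when the best error on a wider grid decays faster than every power of $1/\log n$. The experiments of Sasaki et al. (2018) kept the width within fixed multiples of a median distance, so they are outside the range of our negative results.

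- *The median of the folds.* For their two- and three-dimensional real data, Sasaki et al. (2018) used the median of the $\mathrm{CV}_t$ in place of the mean. This does not prevent the collapse on a wide grid. Lemma 6(i) makes all folds very negative at once, so the minimizer of the median also has a fold with $\mathrm{CV}_t\le-L^{-2m-2}n^\kappa$. The proof of Theorem 1(ii) then gives the same bounds on $\hat\sigma$ and the same lower bounds on ASE and $J$.

- *Other penalties and fewer centers.* The implemented version of LSDDR penalizes the Euclidean norm of its coefficients and may use a subset of the training samples as centers. The derivation of (6) applies to any trained function
$$\sum_i\{\alpha_i\phi_\sigma(\cdot-X_i)+\beta_i\,\partial\phi_\sigma(\cdot-X_i)\}$$
whose coefficients are bounded by a fixed power of $n$, and so it covers this version. For every such family indexed by $\Theta$, (6) gives, with high probability,
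$$\mathrm{ASE}(\hat\theta)^{1/2}\le\min_\Theta\mathrm{ASE}^{1/2}+L^cn^{\kappa/2}.$$

- *An unlimited search.* For even orders, some restriction on the grid is necessary in every dimension. This is the content of the next proposition, proved in Appendix E.

**Proposition 8.** *If $m$ is even, then for every $D$ and $n$, almost surely $\inf\{\mathrm{CV}(\theta):\theta\in2^{\mathbb Z}\times2^{\mathbb Z}\}=-\infty$.*

## 6 Conclusion

Cross-validation for LSDDR is governed by two lengths. Below $n^{-1/(2m)}$, the noise in the criterion can exceed the signal. Below $n^{-2/D}$, held-out samples no longer see the fitted function. Comparing the two gives the critical dimension $4m$, with an oracle inequality above it and inconsistency at and below it.

Our positive results concern the estimators trained on the folds, and finite geometric grids. They do not cover refitting on the full sample or a continuous search. We have also left open the boundary value $a=1/(2m)$ for $D\le4m$, and the size of the failure probability at $D=4m$.

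## Appendix A. Proof of Lemma 4

Functions in $\mathcal F_\sigma$ behave locally like polynomials of degree $\log n$. Part (c) of the next lemma uses a crude form of the classical Boole–Cartan estimate for logarithmic derivatives.

**Lemma 9.** *Let $f\in\mathcal F_\sigma$, let $Q$ be an axis-parallel closed cube of side $h\le\sigma$, and put $M=\sup_Q|f|$.*

*(a) For $|\alpha|\le m$, $\sup_Q|\partial_\alpha f|\le C(L^2/h)^{|\alpha|}(M+n^{-2})$.*

*(b) If $M\ge n^{-2}$, then $|f|\ge M/2$ on a subset of $Q$ of volume at least $h^DL^{-2D}/C$.*

*(c) For $K\ge1$, outside a subset of $Q$ of volume at most $Ch^DL^2/K$,*
$$|\partial_\alpha f|\le(K/h)^{|\alpha|}(|f|+n^{-2})\quad\text{for all }|\alpha|\le m .$$

**Proof.** Rescale $Q$ to $[0,1]^D$. The rescaled function $F$ satisfies $|\partial_\alpha F|\le n^B2^{|\alpha|}\sqrt{\alpha!}$. Let $P$ be its Taylor polynomial of degree $d=\lceil L\rceil$ at the origin. For $|\alpha|\le m$, Taylor's theorem bounds $|\partial_\alpha(F-P)|$ on the cube by $n^BC^d/\sqrt{d!}$, which is negligible.

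A polynomial $g$ of degree at most $d$ satisfies Markov's inequality $\sup_{[0,1]}|g'|\le2d^2\sup_{[0,1]}|g|$. Applying it along coordinate lines proves (a). Part (b) follows from the gradient bound in (a), near a point where $|f|=M$.

If $g$ is nonzero with complex roots $z_i$, then $g'(u)/g(u)=\sum_i(u-z_i)^{-1}$. So $|g'|>K|g|$ is possible only within distance $d/K$ of a root, a set of length at most $2d^2/K$. For $g\equiv0$ it never occurs. Apply this along coordinate lines to each $\partial_\beta P$ with $|\beta|<m$. By Fubini's theorem, outside a set of volume $Cd^2/K$ we have $|\partial_\alpha P|\le K^{|\alpha|}|P|$ for all $|\alpha|\le m$. This proves (c). ∎

**Proof of Lemma 4.** Let $\Omega$ be the closed ball of radius $L^{2/c_0}$ about the origin. By (B), it contains all samples except with negligible probability. By (A), there is $c_3>0$ such that $\|\nabla\log p\|+|r^*|\le L^{c_3}$ within distance $\sqrt D$ of $\Omega$.

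Put $h=\sigma L^{-c_3-1}$, and consider the cubes $Q_z=(h/2)(z+[-1,1]^D)$, $z\in\mathbb Z^D$, that meet $\Omega$. They have bounded overlap, and $p$ varies by at most a factor of two on each. Choose smooth $\chi_z$ supported in $Q_z$, with $\sum_z\chi_z=1$ near $\Omega$ and $|\partial_\alpha\chi_z|\le Ch^{-|\alpha|}$ for $|\alpha|\le m$.

Group the cubes according to $\sup_{Q_z}|f|$. The lowest group consists of those where it is below $n^{-2}$. Each other group consists of those where it lies in $[M,2M)$, for $M=2^sn^{-2}$ with $s=0,1,\dots$. There are $O(L)$ nonempty groups.

For one group, let $G$ be the union of its cubes, let $\pi=\int_Gp$, and let $g=f\sum\chi_z$, with the sum taken over the group. Then $\mathcal Sg$ has mean zero and vanishes outside $G$. By Lemma 9(a),
$$|\mathcal Sg|\le L^c\sigma^{-m}M .\tag{8}$$
For the lowest group, (8) holds with $M=n^{-2}$, and this is already small enough. For the others, we distinguish two cases.

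*Case 1: $n\pi\ge L^{2D+2}$.* By (8) and Chebyshev's inequality, with probability at least $1-L^{-7}$,
$$|P_t\mathcal Sg|\le L^c\sigma^{-m}M\sqrt{\pi/n}.$$
By Lemma 9(b) and bounded overlap, the set $\{|f|\ge M/2\}$ has probability at least $\pi L^{-2D}/C$. The Chernoff bound then gives $\|f\|_t^2\ge M^2\pi L^{-2D}/C$, except with probability $e^{-L^2/C}$. Hence $|P_t\mathcal Sg|\le L^c\sigma^{-m}n^{-1/2}\|f\|_t$.

*Case 2: $n\pi<L^{2D+2}$.* With probability at least $1-L^{-7}$, at most $L^{2D+9}$ points of $\mathcal D_t$ lie in $G$. Apply Lemma 9(c) to each cube with $K=L^{2D+12}$. The expected number of points in the exceptional sets is at most $Cn\pi L^2/K\le L^{-7}$. If there are none, Leibniz's rule gives, for every $x\in\mathcal D_t$,
$$|\mathcal Sg(x)|\le L^c\sigma^{-m}(|f(x)|+n^{-2})\le L^c\sigma^{-m}(\sqrt\nu\,\|f\|_t+n^{-2}).$$
Summing over the points in $G$ and dividing by $\nu$ gives the required bound for $|P_t\mathcal Sg|$.

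On $\Omega$, $\mathcal Sf$ is the sum of the functions $\mathcal Sg$. Adding the $O(L)$ bounds proves the lemma, with failure probability $O(L^{-6})$. ∎

## Appendix B. Proof of Lemma 5

Fix $t$ and $\theta$, and write $\hat r=\hat r_\theta^{(t)}$. It suffices to prove the bounds for this fold with failure probability $O(L^{-3})$.

**Very small widths.** Suppose that $n\sigma^D\le L^{-D-1}$. The balls of radius $\sigma L$ around the training samples have total volume $O(1/L)$, and $\hat r$ is negligible outside them. For a large fixed $M$, it follows that
$$\int\min\{(\hat r-r^*)^2,M\}\,p\ge3I/4 .$$
By Hoeffding's inequality, $\|\hat r-r^*\|_t^2\ge I/2$ except with negligible probability. This proves both assertions in this range.

**The remaining widths.** Suppose that $n\sigma^D>L^{-D-1}$ and $\sigma\le L^{-c_1}$. Fix a cube $U$ and positive constants $c_*,R$ such that $p\ge c_*$ and $2c_*\le|r^*|\le R$ on $U$. Let $U'$ be the concentric cube of half the side. Put
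$$\eta=L^{-8D-4},\qquad\delta=\eta\min\{1,(n\sigma^{D+2m})^{-1/2}\}\ \ge n^{-2}.$$
Call $f$ *accurate* if $2f\in\mathcal F_\sigma$ and the set $\{x\in U:|f-r^*|>\delta\}$ has volume at most $\eta$.

If $\hat r$ is not accurate, the Chernoff bound gives $\|\hat r-r^*\|_t^2\ge c_*\eta\delta^2/2$ except with negligible probability, and this implies the lemma. It remains to show that $\hat r$ is accurate with probability at most $L^{-3}$.

We may assume that an accurate function exists. Fix a nonrandom one, $g$, and let $\bar g$ be $g$ truncated to $[-2R-2,2R+2]$. Define
$$W(x)=\frac1N\sum_i\left\{\partial\phi_\sigma(x-X_i)-\bar g(X_i)\phi_\sigma(x-X_i)\right\}-\lambda r^*(x).$$
For a large constant $C_1$, set
$$s_0=(\sigma^{D-2m}/n)^{1/2},\qquad s=s_0+\lambda\,\mathbf 1\{\lambda>C_1\sigma^D\},\qquad V=\int_{U'}\min\{|W(x)|/s,1\}\,dx .$$

*Step 1: if $\hat r$ is accurate, then $V$ is small.* By (1),
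$$W(x)=\lambda(\hat r-r^*)(x)+\frac1N\sum_i(\hat r-\bar g)(X_i)\,\phi_\sigma(x-X_i).\tag{9}$$
Tile the space by cubes of side $\sigma$. Call a tile contained in $U$ *bad* if $\sup|\hat r-g|>4\delta$ or $\sup|g|>2R+2$ on it. By Lemma 9(b), on a fraction at least $L^{-2D}/C$ of each bad tile, $\hat r$ or $g$ differs from $r^*$ by more than $\delta$. So the bad tiles have total volume at most $CL^{2D}\eta$, and their $\sigma L$-neighborhood has volume at most $CL^{3D}\eta$.

The function $N^{-1}\sum_i\phi_\sigma(x-X_i)$ has integral $(2\pi)^{D/2}\sigma^D$. It therefore exceeds $\eta^{-1/2}\sigma^D$ on a set of volume at most $C\eta^{1/2}$.

Remove from $U'$ this set, the neighborhood of the bad tiles, and the set where $|\hat r-r^*|>\delta$. At every remaining point, (9) gives
$$|W(x)|\le\delta\lambda+5\delta\eta^{-1/2}\sigma^D\le C\eta^{1/2}s .$$
Here we used $\delta\le\eta$ and $\delta\sigma^D\le\eta s_0$. Consequently,
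$$V\le CL^{3D}\eta^{1/2}=CL^{-D-2}.\tag{10}$$

*Step 2: $V$ is rarely this small.* Fix $x\in U'$. By integration by parts, each summand in the definition of $W(x)$ has mean $O(\sigma^D)$. Its variance is bounded above and below by constant multiples of $\sigma^{D-2m}$, since the term containing $\bar g$ has second moment only $O(\sigma^D)$. Its fourth moment is $O(\sigma^{D-4m})$.

Choose $C_1$ so that $|\mathbb EW(x)|\ge c_*\lambda$ whenever $\lambda>C_1\sigma^D$. Then
$$\mathbb EW(x)^2\ge s^2/C,\qquad \mathbb EW(x)^4\le C\left(1+\frac1{n\sigma^D}\right)\{\mathbb EW(x)^2\}^2 .$$
The Paley–Zygmund inequality gives $\mathbb EV\ge L^{-D-1}/C$.

Replacing one training sample changes $V$ by at most $C\sigma^{D-m}/(ns_0)=C(\sigma^D/n)^{1/2}$. By the Efron–Stein inequality, $\operatorname{Var}V\le C\sigma^D$. Chebyshev's inequality now shows that (10) has probability at most $CL^{2D+2}\sigma^D\le L^{-3}$. ∎

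## Appendix C. Proof of Lemma 6

Put $\psi=(-1)^m\partial\partial\phi$. This function is even, and $\psi(0)>0$.

### C.1 Proof of Part (i)

As in the analysis of kernel density estimators (Hall, 1984), the leading noise term is a degenerate U-statistic. We use the following result.

**Lemma 10** (de Jong, 1987, Proposition 3.2). *For independent $x_1,\dots,x_n$, let $W_{il}=W_{li}$ be a function of $(x_i,x_l)$, possibly depending on $n$, with zero conditional mean given either argument. Suppose that $\operatorname{Var}\sum_{i<l}W_{il}\to v>0$. Suppose also that the sums, over distinct indices, of $\mathbb EW_{il}^4$, of $\mathbb EW_{il}^2W_{ik}^2$, and of $\mathbb EW_{il}W_{lk}W_{kq}W_{qi}$ tend to zero. Then $\sum_{i<l}W_{il}$ converges in law to $N(0,v)$.*

*Step 1: independent fluctuations at different widths.* Fix an integer $K$. For $k=1,\dots,K$, let $\sigma_k$ be the power of two in $[n^{-b}L^{k/K},2n^{-b}L^{k/K})$. Then $n^2\sigma_k^D\to\infty$ and $n\sigma_k^{2m}\to0$. For $t\ne t'$, define
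$$H_k(x,y)=\sigma_k^{-D/2}\psi\left(\frac{x-y}{\sigma_k}\right),\qquad Z_{ktt'}=\frac1n\sum_{y\in\mathcal D_t}\sum_{x\in\mathcal D_{t'}}H_k(x,y).$$
We show that the variables $Z_{ktt'}$ with $t<t'$ converge jointly to independent centered Gaussians of variance $T^{-2}\int\psi^2\int p^2$.

Let $X,Y$ be independent with density $p$. Integrating by parts in one variable, and then in both, gives
$$\sup_x|\mathbb EH_k(x,Y)|\le C\sigma_k^{D/2+m},\qquad|\mathbb EH_k(X,Y)|\le C\sigma_k^{D/2+2m}.$$
Let $\widetilde H_k$ be $H_k$ centered in both arguments. Replacing $H_k$ by $\widetilde H_k$ changes $Z_{ktt'}$ by
$$O_{\mathrm P}\big(\sqrt n\,\sigma_k^{D/2+m}+n\sigma_k^{D/2+2m}\big)=o_{\mathrm P}(1).$$
We have $\mathbb EH_k^2\to\int\psi^2\int p^2$, and $\mathbb E|H_kH_{k'}|\le C(\sigma_k/\sigma_{k'})^{D/2}\to0$ for $k<k'$. After centering, terms from different pairs of samples are uncorrelated. This identifies the limiting covariance.

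Put $\bar H=\sum_k|\widetilde H_k|$. With constants depending on $K$,
$$\sup\bar H\le C\sigma_1^{-D/2},\qquad\sup_x\mathbb E\bar H(x,Y)^2\le C,\qquad\sup_x\mathbb E\bar H(x,Y)\le C\sigma_K^{D/2}.$$
For any fixed linear combination of the centered statistics, the first two sums in Lemma 10 are therefore $O(n^{-2}\sigma_1^{-D})$ and $O(1/n)$. The third is bounded by a constant times the trace of the fourth power of the integral operator with kernel $\bar H$ on $L^2(p)$. This operator has bounded Hilbert–Schmidt norm, and its operator norm is $O(\sigma_K^{D/2})$ by Schur's test. So the third sum is $O(\sigma_K^D)$. Lemma 10 and the Cramér–Wold device give the joint convergence.

Let $U_{kt}=\sum_{t'\ne t}Z_{ktt'}$. It follows that, for some $\pi_0>0$ independent of $K$,
$$\liminf_n\ \mathbb P\left\{\min_tU_{kt}>1\text{ for some }k\right\}\ge1-(1-\pi_0)^K.\tag{11}$$

*Step 2: expansion of the criterion.* Take $\sigma=\sigma_k$, and let $\lambda$ be the power of two in $[L\sigma^{D/2},2L\sigma^{D/2})$. This pair belongs to $\Theta$. Put $\rho=\sigma^{-m}/\sqrt n$, which tends to infinity. Since $\|\mathbb E\hat\xi\|_{\mathcal H}\le\int|\partial p|$, we have $\mathbb E\|\hat\xi\|_{\mathcal H}^2\le C\rho^2$.

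The off-diagonal part of the Gram matrix has expected squared Frobenius norm $O(n^2\sigma^D)$. Hence $\|\widehat C\|=O_{\mathrm P}(n^{-1}+\sigma^{D/2})=O_{\mathrm P}(\lambda/L)$. Write $\hat r=\hat\xi/\lambda-u$, where $u=\widehat C\hat r/\lambda$. Then
$$\|\hat r\|_{\mathcal H}=O_{\mathrm P}(\rho/\lambda),\qquad\|u\|_{\mathcal H}=O_{\mathrm P}\big(\rho/(L\lambda)\big).$$

The Fourier expression of the RKHS norm gives $\int|\partial_\alpha f|^2dx\le C\sigma^{D-2|\alpha|}\|f\|_{\mathcal H}^2$ for $|\alpha|\le m$. Conditioning on the training samples, we obtain $\|\hat r\|_t^2=O_{\mathrm P}(\rho^2/L^2)$.

The conditional mean of $P_t\partial u$ is $\pm\int ur^*p$, which is at most $C\sigma^{D/2}\|u\|_{\mathcal H}$ in absolute value. Its conditional standard deviation is at most $C\rho\sigma^{D/2}\|u\|_{\mathcal H}$. So $P_t\partial u=O_{\mathrm P}(\rho^2/L^2)$ as well, and
$$\mathrm{CV}_t(\sigma,\lambda)=-\frac{2n^2}{N\nu}\,\frac{\sigma^{D/2}}{\lambda}\,\rho^2\,U_{kt}+O_{\mathrm P}(\rho^2/L^2).$$

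On the event in (11), outside an event of vanishing probability, some $k$ thus satisfies
$$\max_t\mathrm{CV}_t\le-\rho^2/L\le-L^{-2m-2}n^\kappa .$$
The last bound does not depend on $K$, and $K$ is arbitrary. This proves (i). ∎

### C.2 Proof of Part (ii)

Let $w(v)=e^{-\|v\|^2/4}$, so that $\phi\le w$ and $|\partial\phi|+|\psi|\le Cw$. Choose $c_*\in(0,1]$ such that $\psi(v)\ge\psi(0)/2$ for $\|v\|\le c_*$. For constants $s>0$, $\tau_0\ge6$ and $\epsilon\in(0,1/2]$ to be fixed below, choose powers of two with
$$\sigma\in[sn^{-2/D},2sn^{-2/D}),\qquad\tau:=N\lambda\in[\tau_0,2\tau_0).$$
This pair belongs to $\Theta$, because $a>2/D$.

For a pair $\{i,l\}$ in different folds, let $E_{il}$ be the event that $\|x_i-x_l\|\le c_*\sigma$ and that the sum of $w((x_{i'}-x_{l'})/\sigma)$ over all other unordered pairs is at most $\epsilon$. These events are disjoint. Given $x_i$ and $x_l$, the sum has mean at most $Cs^D$. If $s$ is small relative to $\epsilon$, Markov's inequality gives $\mathbb P(E_{il})\ge\sigma^D/C$. The union of the events then has probability at least $s^D/C$.

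On this union, every row of a training Gram matrix has sum at most three. Evaluating (1) at the training samples gives $\max_i|\hat r(X_i)|\le C\sigma^{-m}/\tau$. For a held-out sample $y$, with $v_i=(y-X_i)/\sigma$, (1) now yields
$$|\hat r(y)|\le\frac{C\sigma^{-m}}{\tau}\sum_iw(v_i),\qquad(-1)^m\partial\hat r(y)\ge\frac{\sigma^{-2m}}{\tau}\sum_i\left\{\psi(v_i)-\frac C\tau w(v_i)\right\}.$$
The distinguished pair occurs twice in the criterion, so
$$\mathrm{CV}(\sigma,\lambda)\le\frac{\sigma^{-2m}}{n\tau}\left\{\frac C\tau+C\epsilon-2\psi(0)\right\}.$$
Fix $\tau_0$ and $\epsilon$ so that the expression in braces is at most $-\psi(0)$. Since $D=4m$, we obtain $\mathrm{CV}\le-\psi(0)(2s)^{-2m}/(2\tau_0)$. This is at most $-3I$ for a sufficiently small fixed $s$. ∎

## Appendix D. Proof of Theorem 7

Let $c$ be a constant for which Theorem 1(ii) holds for all coordinates, and put $h=n^{-2/D}L^{-c}$. With high probability, $h\le\hat\sigma_j\le hL^{2c}$ for every $j$.

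Call a sample *isolated* if no other sample lies within distance $2hL^{2c+1}$. The expected number of samples that are not isolated is $O(L^{(c+1)D})$. With high probability, their number is therefore at most $L^{(c+1)D+1}$.

Let $x_i$ be isolated. Since $\partial_j\phi(0)=0$, equation (1) at $x_i$ shows that $\hat g_j(x_i)$ is negligible. On the cube $Q_i=x_i+[-h,h]^D$, (1) then gives, up to a negligible error,
$$n\hat\lambda_j\hat\sigma_j^2\,\hat g_j(z)=-(z^{(j)}-x_i^{(j)})\,\phi_{\hat\sigma_j}(z-x_i).$$
On this cube $\phi_{\hat\sigma_j}(z-x_i)\ge e^{-D/2}$. Thus $\hat g$ points strictly inward on every face, and $Q_i$ is forward invariant under the flow.

The denominator in (7) equals $\phi_{\hat\sigma_j}(z-x_i)$ up to a negligible error. So the update moves $z^{(j)}$ to within a negligible distance of $x_i^{(j)}$, and it also preserves $Q_i$. The cubes of distinct isolated samples are disjoint. ∎

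## Appendix E. Proof of Proposition 8

Almost surely, all coordinates of all differences of distinct samples are nonzero, and the closest pair lying in different folds is unique. Fix such a sample, let $u$ be the difference of this pair, and let $\sigma\to0$. The estimates below may depend on the sample, but are uniform in $\lambda$.

The Gram matrices tend to the identity, so (1) gives $\hat r(X_i)=O(\sigma^{-m})$. For fixed $v$ with nonzero coordinates,
$$\partial_\alpha\phi_\sigma(v)=(-v/\sigma^2)^\alpha\phi_\sigma(v)\{1+o(1)\}.$$
Choose a power of two $\lambda$ such that $\beta:=\sigma^{-2m}\phi_\sigma(u)/(N\lambda)$ lies in $[1,2)$. When either member of the closest pair is held out, (1) gives at that sample
$$\hat r=O(1),\qquad\partial\hat r=\beta\sigma^{-2m}\{u^{2\mathbf j}+o(1)\}.$$
At all other held-out samples, both quantities tend to zero. Since $m$ is even,
$$\mathrm{CV}(\sigma,\lambda)=-\frac{4\beta}{n}\,\sigma^{-2m}\{u^{2\mathbf j}+o(1)\}\to-\infty .\qquad∎$$
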